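\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\lap}{Lap}
\DeclareMathOperator{\cost}{cost}
\newcommand{\spent}{\mathtt{spent}}

\title{Free Gap Information from the Laplace Mechanism:\\
One Short Proof for Noisy Max and Sparse Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy Max and Sparse Vector privately select queries that have large answers.
Ding, Wang, Zhang and Kifer proved that both mechanisms can also publish noisy
gaps without spending more privacy budget, and that Sparse Vector can adapt its
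spending to the queries. Their proof develops a general theory of randomness
alignment and then builds an alignment for each mechanism. We derive both
theorems, with the same constants, from one observation: when the noise of the
losing queries is held fixed, the margins of the winners over the best loser
form a Laplace mechanism. In Sparse Vector, the threshold counts as one of the
winners. The proof needs no alignments, couplings or changes of variables.
\end{abstract}

\section{Introduction}\label{sec:intro}
Organizations that deploy differential privacy \cite{DMNS} depend on the
correctness of a few basic mechanisms. Short proofs for these mechanisms have
practical value, since several published variants of Sparse Vector turned out
not to be private \cite{LSL}.

Two of the basic mechanisms perform selection \cite{DR}. Noisy Max perturbs a
list of query answers and names the largest, and its Top-K version names the $k$
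largest. Sparse Vector reads the queries in order and reports which perturbed
answers reach a perturbed threshold. In their classical forms, neither mechanism
says by how much a selected query won.

Building on Wang et al.\ \cite{Shadow}, Ding et al.\ \cite{DWZK} showed that
these \emph{gaps} are free. Their main result is the privacy of two mechanisms,
Noisy-Top-K-with-Gap and Adaptive-Sparse-Vector-with-Gap
\cite[Theorems 2 and 4]{DWZK}. For each output, they construct a map that turns
the noise of a run on one database into the noise of a matching run on an
adjacent database. A general theorem about such maps, with conditions on
injectivity, Jacobians, countability and termination, then yields privacy.

We show that the Laplace mechanism can take the place of this theory. Fix the
discrete part of an output. It divides the noisy values into winners and losers.
Subtract the best loser from each winner, and call the differences
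\emph{margins}. The margins tell us whether that discrete output occurs, and
they give us the gaps. Moreover, once the noise of the losers is fixed, each
margin is a query of low sensitivity plus its own independent Laplace variable.
The margins are therefore private, and summing over the discrete outputs
finishes the proof.

The paper contributes the following.
\begin{itemize}
\item We state the observation above as a lemma and prove it in a few lines from
the Laplace mechanism.
\item We deduce both privacy theorems of \cite{DWZK}, including their sharper
forms for monotonic queries. Each deduction consists of naming the winners and
losers and adding up sensitivities. Neither has to compare two runs of an
algorithm.
\item The same proof shows that Sparse Vector can release one more number for
free: the distance from the noisy threshold down to the nearest miss.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and Section~\ref{sec:background}
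fixes notation. Section~\ref{sec:margins} states the lemma, which we apply to
Noisy Max in Section~\ref{sec:max} and to Sparse Vector in Section~\ref{sec:svt}.
Section~\ref{sec:proof} proves the lemma and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
The closest work is \cite{DWZK}. There, the two privacy theorems rest on a
change-of-variables theorem (Theorem~5), its specialization to acyclic
alignments (Lemma~1), and a verification of one alignment per mechanism
(Lemmas~2 and~4). Sparse Vector with monotonic queries needs a further
alignment. We neither use nor reprove these tools. The journal version
\cite{Journal} extends the results and keeps the method. Sparse Vector with gaps
has also been verified by tools based on alignments \cite{Shadow,CheckDP}, and
Tong et al.\ \cite{Tong} give a finite-precision implementation of
Noisy-Top-K-with-Gap.

Several of our ingredients are known. Fixing the noise of the losers comes from
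the proofs of Dwork and Roth for the mechanisms without gaps
\cite[Claim 3.9 and Theorem 3.23]{DR}, the second of which also uses the largest
failed noisy query. For Top-K without gaps, Qiao et al.\ \cite{QSZ} use a
coupling, while Shekelyan and Loukides \cite{SL} integrate over the value of the
best loser and compare tail probabilities. Measuring the sensitivity of
differences of scores is familiar from the exponential mechanism \cite{DDR}.
Letting a threshold compete with the queries is the idea behind a hybrid
mechanism in \cite[Section 7]{Journal}.

What we add is the reduction of both gap mechanisms to the Laplace mechanism
applied to the vector of margins. For Top-K, the shift between the two Laplace
distributions that we compare equals the shift that Ding et al.\ construct by
hand, but it no longer has to be constructed or checked. For Sparse Vector the
shifts differ as well (see Section~\ref{sec:extra}).

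\section{Notation and Background}\label{sec:background}
We write $D\sim D'$ when the databases $D$ and $D'$ are adjacent; any symmetric
relation will do. A \emph{query} is a real-valued function of the database. The
distribution $\lap(b)$ has density $e^{-|y|/b}/(2b)$, and all noise draws are
independent. Sets of outputs are taken to be measurable. As in the two theorems
of \cite{DWZK}, the noise is continuous and the list of queries is an input of
the mechanism.

\subsection{Formal Privacy}
\begin{definition}[Differential Privacy \cite{DMNS}]
A mechanism $M$ is $\epsilon$-differentially private if, whenever $D\sim D'$ and
$E$ is a set of outputs,
\begin{equation}\label{eq:dp}
\PP(M(D)\in E)\le e^{\epsilon}\,\PP(M(D')\in E).
\end{equation}
\end{definition}

\begin{definition}[Sensitivity and Monotonicity]
The sensitivity of a query $q$ is $\Delta(q)=\sup_{D\sim D'}|q(D)-q(D')|$. A list
$q_1,q_2,\dots$ is \emph{monotonic} if, for each pair $D\sim D'$, the changes
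$q_i(D)-q_i(D')$ are all nonnegative or all nonpositive.
\end{definition}

Counting queries, under addition or removal of a record, are monotonic.
Throughout, the input queries $q_i$ have sensitivity at most $1$. For a given
pair $D\sim D'$ their changes all lie in $[-1,1]$, and for a monotonic list they
all lie in $[0,1]$ or all in $[-1,0]$. Hence
\begin{equation}\label{eq:diff}
\Delta(q_i-q_j)\le c,\qquad\text{where $c=2$ in general and $c=1$ for monotonic lists.}
\end{equation}

The only privacy result that we need is the following.

\begin{theorem}[Laplace Mechanism \cite{DMNS}]\label{thm:laplace}
Let $h_1,\dots,h_m$ be queries and let $\eta_i\sim\lap(b_i)$ be independent.
Releasing $(h_i(D)+\eta_i)_{i\le m}$ is
$\big(\sum_i\Delta(h_i)/b_i\big)$-differentially private.
\end{theorem}

Indeed, the logarithm of the ratio of the two densities at a point $y$ is
$\sum_i(|y_i-h_i(D')|-|y_i-h_i(D)|)/b_i$, which is at most
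$\sum_i\Delta(h_i)/b_i$ by the triangle inequality.

\section{Winning Margins}\label{sec:margins}
Consider a mechanism $M$ that computes its output from finitely many \emph{noisy
scores}
\[
X_a=x_a(D)+\eta_a,
\]
where the $x_a$ are queries and the $\eta_a\sim\lap(b_a)$ are independent. The
output has two parts: a \emph{pattern}, which ranges over a finite set, and a
vector of real \emph{gaps}.

\begin{definition}[Margins and Cost]
Let $W$ (the winners) and $L\ne\emptyset$ (the losers) be disjoint sets of
indices. Their \emph{margins} are
\[
Y_w=X_w-\max_{l\in L}X_l\qquad(w\in W),
\]
and their \emph{cost} is
\[
\cost(W,L)=\sum_{w\in W}\frac{\max_{l\in L}\Delta(x_w-x_l)}{b_w}.
\]
\end{definition}

The sets $W$ and $L$ are fixed, not random. The margins are thus defined on
every run, and they may be negative.

\begin{example}
In Noisy Max with a gap, the pattern is the reported index. For the pattern $j$,
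let $W=\{j\}$ and let $L$ contain all other indices. Ties aside, $j$ is reported
exactly when $Y_j>0$, and the reported gap is then $Y_j$.
\end{example}

\begin{lemma}\label{lem:margin}
The mechanism $M$ is $\epsilon$-differentially private provided that, for every
pattern $p$, there are sets $W$ and $L$ with the following properties.
\begin{enumerate}
\item[(i)] With probability one, their margins determine whether the pattern is
$p$ and, if it is, determine the gaps, by a measurable rule that does not depend
on the database.
\item[(ii)] $\cost(W,L)\le\epsilon$.
\end{enumerate}
\end{lemma}

Section~\ref{sec:proof} contains the proof.

\section{Simplifying Noisy Max}\label{sec:max}
Algorithm~\ref{alg:topk} is the first mechanism of \cite{DWZK}. Its last gap
involves the best unselected score, but the index $j_{k+1}$ of that score is not
released.

\begin{algorithm}[ht]
\DontPrintSemicolon
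\KwIn{queries $q_1,\dots,q_n$, database $D$, integer $1\le k<n$, budget $\epsilon>0$}
$X_i\gets q_i(D)+\lap(2k/\epsilon)$ for $i=1,\dots,n$\;
$j_1,\dots,j_{k+1}\gets$ indices of the $k+1$ largest scores, from the largest down\;
$g_i\gets X_{j_i}-X_{j_{i+1}}$ for $i=1,\dots,k$\;
\Return $((j_1,g_1),\dots,(j_k,g_k))$\;
\caption{Noisy-Top-K-with-Gap \cite{DWZK}}\label{alg:topk}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 2]{DWZK}}]\label{thm:topk}
Algorithm~\ref{alg:topk} is $\epsilon$-differentially private. For monotonic
queries, and in particular for counting queries, it is
$\epsilon/2$-differentially private.
\end{theorem}

\begin{proof}
For the pattern $(j_1,\dots,j_k)$, let $W=\{j_1,\dots,j_k\}$ and let $L$ contain
the other indices. Apart from ties, which have probability zero, this pattern
occurs exactly when
\[
Y_{j_1}>\dots>Y_{j_k}>0.
\]
In that case $g_i=Y_{j_i}-Y_{j_{i+1}}$ for $i<k$, and $g_k=Y_{j_k}$. By
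\eqref{eq:diff}, $\cost(W,L)\le k\cdot c\cdot\epsilon/(2k)=c\epsilon/2$. Now
apply Lemma~\ref{lem:margin}.
\end{proof}

\section{Simplifying Sparse Vector}\label{sec:svt}
\subsection{Adaptive-Sparse-Vector-with-Gap}
Algorithm~\ref{alg:svt} is the second mechanism of \cite{DWZK}. Each query first
takes a cheap test, in which it receives more noise and must clear the noisy
threshold by $\sigma$. If it fails, it takes an ordinary test. We have moved
$\sigma$ into the score, so that every test is a comparison with the noisy
threshold $X_0$. Ding et al.\ set $\sigma=4\sqrt2/\epsilon_2$, but the value
plays no part in the proof. The constant $c$ is the one in \eqref{eq:diff}: $c=2$
gives their algorithm, and $c=1$ gives their variant for monotonic queries.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{queries $q_1,q_2,\dots$, database $D$, threshold $T$, integer $k\ge1$,
budget $\epsilon>0$, parameters $\theta\in(0,1)$ and $\sigma\in\RR$}
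$\epsilon_0\gets\theta\epsilon$;\quad $\epsilon_1\gets(1-\theta)\epsilon/k$;\quad
$\epsilon_2\gets\epsilon_1/2$\;
$X_0\gets T+\lap(1/\epsilon_0)$;\quad $\spent\gets\epsilon_0$\;
\ForEach{query $q_i$, in order}{
  $X_{i,2}\gets q_i(D)-\sigma+\lap(c/\epsilon_2)$;\quad
  $X_{i,1}\gets q_i(D)+\lap(c/\epsilon_1)$\;
  \uIf{$X_{i,2}\ge X_0$}{
    output $(\top,\,X_{i,2}-X_0+\sigma,\,\epsilon_2)$;\quad
    $\spent\gets\spent+\epsilon_2$\;}
  \uElseIf{$X_{i,1}\ge X_0$}{
    output $(\top,\,X_{i,1}-X_0,\,\epsilon_1)$;\quad
    $\spent\gets\spent+\epsilon_1$\;}
  \Else{output $(\bot,0)$\;}
  \lIf{$\spent>\epsilon-\epsilon_1$}{stop}
}
\caption{Adaptive-Sparse-Vector-with-Gap \cite{DWZK}}\label{alg:svt}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 4]{DWZK}}]\label{thm:svt}
Algorithm~\ref{alg:svt} is $\epsilon$-differentially private.
\end{theorem}

\begin{proof}
Suppose first that the list of queries is finite. A pattern is a possible output
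with its gaps erased. It specifies the set $S$ of tests $(i,t)$ that were made
and succeeded, and the set $F$ of tests that were made and failed. The test
results alone decide which branches are taken and when the algorithm stops. So
the pattern occurs exactly when $X_f<X_0$ for all $f\in F$ and $X_s\ge X_0$ for
all $s\in S$. Up to the constant $\sigma$, its gaps are the differences
$X_s-X_0$.

Take $W=\{0\}\cup S$ and $L=F$. Then the pattern occurs exactly when
\[
Y_0>0\qquad\text{and}\qquad Y_s\ge Y_0\ \text{ for all }s\in S,
\]
and $X_s-X_0=Y_s-Y_0$. For $f\in F$ and $s\in S$ we have $\Delta(x_0-x_f)\le1$,
because $x_0=T$ is constant, and $\Delta(x_s-x_f)\le c$ by \eqref{eq:diff}. Thus
\begin{equation}\label{eq:svtcost}
\cost(W,L)\le\epsilon_0+\sum_{(i,t)\in S}\epsilon_t .
\end{equation}
(If $F$ is empty, take $W=S$ and $L=\{0\}$ instead. The margins are then the
differences $X_s-X_0$ themselves, and \eqref{eq:svtcost} holds since
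$\Delta(x_s-x_0)\le1\le c$.)

The right side of \eqref{eq:svtcost} is the final value of $\spent$. This is at
most $\epsilon$, because each iteration begins with
$\spent\le\epsilon-\epsilon_1$ and adds at most $\epsilon_1$; for the first
iteration, note that $\epsilon_0=\epsilon-k\epsilon_1$. Now apply
Lemma~\ref{lem:margin}.

For an infinite list, the answers to the first $n$ queries are the output of the
algorithm on $q_1,\dots,q_n$. So \eqref{eq:dp} holds on the algebra of events
that depend on finitely many answers. Since \eqref{eq:dp} is preserved under
monotone limits, the monotone class theorem extends it to all events, whether or
not the algorithm halts.
\end{proof}

\subsection{Additional Gap Information}\label{sec:extra}
The proof pays for the margin $Y_0$ of the threshold, although the algorithm
reveals only its sign. Its value is therefore free as well.

\begin{corollary}\label{cor:miss}
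Run Algorithm~\ref{alg:svt} on a finite list. At the end, if the set $F$ of
failed tests is nonempty, also release $X_0-\max_{f\in F}X_f$. The resulting
mechanism is $\epsilon$-differentially private.
\end{corollary}

\begin{proof}
The extra gap equals $Y_0$, so the proof of Theorem~\ref{thm:svt} applies
unchanged.
\end{proof}

The alignment in \cite{DWZK} does not preserve this number. It raises the noisy
threshold by $1$, however little the failed queries move.

\section{Proof of Lemma \ref{lem:margin}}\label{sec:proof}
\begin{proof}
Fix $D\sim D'$ and a pattern $p$ with its sets $W$ and $L$. Hold the noise
$(\eta_l)_{l\in L}$ fixed and write
\[
Y_w=h_w(D)+\eta_w,\qquad\text{where}\qquad
h_w(D)=\min_{l\in L}\big(x_w(D)-x_l(D)-\eta_l\big).
\]
If each of several numbers moves by at most $r$, then so does their minimum.
Hence $\Delta(h_w)\le\max_{l\in L}\Delta(x_w-x_l)$. The variables
$(\eta_w)_{w\in W}$ are independent of the fixed noise, so $Y=(Y_w)_{w\in W}$ is
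a Laplace mechanism. By Theorem~\ref{thm:laplace} and (ii), every measurable
$B\subseteq\RR^W$ satisfies
\begin{equation}\label{eq:margin}
\PP(Y(D)\in B)\le e^{\epsilon}\,\PP(Y(D')\in B).
\end{equation}
The distribution of $(\eta_l)_{l\in L}$ does not depend on the database, so
averaging over it shows that \eqref{eq:margin} also holds unconditionally.

Let $E$ be a set of outputs, and let $E_p$ consist of those with pattern $p$. By
(i), up to probability zero, the event $M\in E_p$ has the form $Y\in B$, with the
same $B$ for both databases. So \eqref{eq:margin} gives
$\PP(M(D)\in E_p)\le e^{\epsilon}\,\PP(M(D')\in E_p)$. Summing over $p$ gives
\eqref{eq:dp}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
The two free gap theorems hold for the same reason. The part of the output
distribution that belongs to one pattern is determined by the margins over the
best loser, and these margins form a Laplace mechanism once the noise of the
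losers is fixed. The privacy constants are sums of sensitivities divided by
noise scales, and monotonicity enters only through \eqref{eq:diff}.

Randomness alignment remains the more general method. It would be useful to know
which other selection mechanisms can be described by margins, and whether such
descriptions also shorten their machine-checked proofs.

\end{document}
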